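# Stochastic Knapsack with Second Chances: Nearly Linear Adaptivity Gaps and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean, Goemans and Vondrák proved that adaptivity is worth only a constant factor in the stochastic knapsack problem, where the first item that fails to fit ends the process. We show that their guarantees do not extend to the variant in which such an item is discarded and packing continues, while an item that fits must still be kept. If $k$ failures are forgiven, the adaptivity gap lies between $\Omega(k/\log^2 k)$ and $4(k+1)$. If all failures are forgiven, the gap for $n$ items lies between $\Omega(n/\log^2 n)$ and $n$, and it is PSPACE-hard to approximate the adaptive optimum within $n^{1-\epsilon}$. These lower bounds hold when every item has value 1. With values in $\{0,1\}$, a single forgiven failure already makes the optimum PSPACE-hard to approximate within a factor of $1.049$.

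## 1. Introduction

An instance of the stochastic knapsack problem consists of a capacity and $n$ items with known values and independent random sizes. A policy tries the items one at a time, and it learns the size of an item only by trying it. An *adaptive* policy may use what it has learned, whereas a *non-adaptive* policy follows a list written in advance. The worst ratio between the best expected values of the two is the *adaptivity gap*. Dean, Goemans and Vondrák [5] proved that the gap is at most 7 and that a list with this guarantee can be found efficiently. They later improved the constant to 4 [7].

Their model has two rules: an item that fits must be kept, and an item that does not fit ends the process. The second rule is appropriate when the resource is time, since a job that overruns the deadline has used up what was left. It is less appropriate when the resource is space or money. A parcel that is too large for the van, or a charge that is declined, consumes nothing, and one would normally go on to the next item.

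We therefore keep the first rule and relax the second. A policy with *patience* $k$ may discard $k$ items that fail to fit, and is stopped by the next failure. Patience 0 is the model of [5]. We ask how much of the constant adaptivity gap and the constant approximation factor survives when $k>0$.

### 1.1. Outline of Results

A simple argument extends the known guarantees to patience $k$ at the cost of a factor $k+1$. We show that almost all of this loss is necessary, even when the goal is just to pack as many items as possible.

- Section 2 gives the upper bound $\min\{4(k+1),n\}$ on the adaptivity gap and on the approximation factor. It also isolates the source of the difficulty: once failures are forgiven, more room can be much worse than less.
- Sections 3 and 4 contain the main construction. It turns a constant difference in the probability of filling a knapsack exactly into a nearly linear ratio between expected numbers of packed items.
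- Section 5 deduces an adaptivity gap of $\Omega(k/\log^2k)$ for unit values, and of $\Omega(n/\log^2 n)$ for unlimited patience. The bound holds even against policies that choose the best ordering and then decide adaptively which items to skip.
- Section 6 proves that, for unit values and unlimited patience, the adaptive optimum is PSPACE-hard to approximate within $n^{1-\epsilon}$. For each fixed $k\ge1$ and values in $\{0,1\}$, we obtain hardness within a constant that exceeds $1.049$ and tends to 2 as $k$ grows. If the value of an item may be correlated with its size, the constant becomes $k+1-\epsilon$.

Dean et al. [5] asked whether their problem is PSPACE-hard with deterministic values, and whether it is hard to approximate within some constant. Both answers are positive as soon as one failure is forgiven. We make no new claim about $k=0$, and we do not determine whether the factor $\log^2 k$ is needed.

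### 1.2. Literature Review

For patience 0, the adaptivity gap is at most 4 [7], and Barak and Talgam-Cohen [1] prove that it is at least $1+1/e$. Bhalgat [2] and Ma [12] give $(2+\epsilon)$-approximate adaptive policies. Approximation schemes with slightly enlarged capacity are due to Bhalgat, Goel and Khanna [3] and to Li and Yuan [11]. Gupta et al. [9] obtain constant factors when values are correlated with sizes. Polynomial gaps are known for packing problems with many constraints, where they grow with the dimension [6]. Our instances have a single capacity constraint.

If both rules are dropped, the policy may inspect an item and then refuse it; such a policy is called *omniscient* in [5]. Constant factors are available here as well. By the knapsack prophet inequality (see Jiang, Ma and Zhang [10]), an omniscient policy can earn a constant fraction of the offline optimum in any fixed order. Our model thus lies between two models in which the order of the items matters only up to a constant factor.

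Disser et al. [8] use the rule of discarding items that do not fit, for deterministic sizes and an unknown capacity. We borrow the term "patience" from stochastic matching [4], where successful probes are also binding. We know of no earlier bounds for random sizes under these rules.

The closest technical precursor is Section 7 of [5], which proves that filling a knapsack exactly is PSPACE-hard. We use that theorem in Section 6. The possibility of amplifying its gap is noted in [5], and placing independent instances in separate digits is a standard device in subset sum reductions. Our main new ingredient is a size distribution that rewards an exact fill and quickly wastes the remaining capacity otherwise.

## 2. Preliminaries

The capacity $C$ and all sizes are positive integers, written in binary. Item $i$ has a value $v_i\ge 0$ and a random size $s_i$, whose distribution is listed explicitly. The sizes are independent. Values are deterministic except in Theorem 4.

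We write $R$ for the remaining capacity. Each item can be tried at most once, and trying it reveals its size. If $s_i\le R$, the item is *packed*: the policy earns $v_i$, and $R$ decreases by $s_i$. Otherwise the item *misses*: it is discarded, and $R$ does not change. With patience $k$, the run ends at miss number $k+1$, or earlier if the policy stops. We allow $k=\infty$.

An *ordered* policy, as in Section 5 of [5], fixes a permutation of the items in advance. It then decides for each item in turn, knowing the history, whether to try it or to skip it for good. A non-adaptive policy is an ordered policy that never skips. The optimal expected values of the three classes satisfy

$$NONADAPT_k\le ORD_k\le ADAPT_k,$$

and each is nondecreasing in $k$.

**Lemma 1.** *$ADAPT_k\le (k+1)\,ADAPT_0$, and $ADAPT_\infty\le n\cdot NONADAPT_0$.*

*Proof.* Cut a run after each miss, which gives at most $k+1$ segments. Condition on the history at the start of a segment. The untried items still have their original independent distributions, and the remaining capacity is some $R\le C$. A policy with patience 0 can imitate the segment in an empty knapsack: it pretends that the capacity is $R$ and stops at the first pretended miss. It packs everything that the segment packs. Hence each segment earns at most $ADAPT_0$ in expectation.

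For the second bound, item $i$ contributes at most $v_i\Pr[s_i\le C]$ to any policy. A list that begins with $i$ earns at least this much. $\square$

The algorithm of [7] finds in polynomial time a list that earns at least $ADAPT_0/4$ with patience 0. Together with Lemma 1, this gives a non-adaptive $\min\{4(k+1),n\}$-approximation to $ADAPT_k$.

The proof of Lemma 1 lets a large knapsack imitate a small one. The imitation cannot be continued past a miss, because the item that missed the small knapsack may fit in the large one and must then be kept.

**Example.** Take $N\ge2$ items of value 1, each of size $1$ or $N+1$ with equal probability, and let the patience be unlimited. With capacity $N$, all large items miss, and $N/2$ items are packed in expectation. Now increase the capacity to $N+h$, where $h=\lceil\log_2N\rceil$. Unless the first $h$ items are all small, a large item is packed, and then at most $h$ items are packed in total. The expected value drops to at most $h+1$.

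## 3. Filling a knapsack exactly

A *filling instance* $F$ consists of a positive integer target $T$ and $b$ items with independent positive integer sizes. A policy tries items one by one. It *hits* if, at some moment, the total size of the items tried so far equals $T$. Let $p(F)$ be the largest hitting probability of an adaptive policy, and $p_{ord}(F)$ that of an ordered policy.

**Lemma 2.** *There is a filling instance $F_0$ with $p(F_0)=1$ and $p_{ord}(F_0)\le 3/4$.*

*Proof.* Let $T=1000$. Items 1, 2 and 3 have sizes uniform on $\{1,2\}$, $\{10,20\}$ and $\{100,200\}$ respectively. For each $g$ in

$$G=\{110,\,121,\,122,\,201,\,212,\,222\}$$

there is also a deterministic item of size $1000-g$.

An adaptive policy starts with item 3. If $s_3=100$, it tries item 2, followed by item 1 if $s_2=20$. If $s_3=200$, it tries item 1, followed by item 2 if $s_1=2$. The total now lies in $G$, and the matching deterministic item completes the hit.

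Every hit uses exactly one deterministic item, so the random items that it uses must add up to an element of $G$. Fix an ordered policy, and draw all sizes in advance. Suppose that item 2 precedes item 1 in the order. When $s_3=200$, a hit must use item 1, and it must use item 2 if and only if $s_1=2$. But the decision on item 2 is made before $s_1$ is seen. Given all the other sizes, it is wrong with probability $1/2$. So the policy fails with probability at least $1/4$.

If item 1 precedes item 2, the same argument applies when $s_3=100$, with the roles of the two items exchanged. $\square$

Next consider $r$ independent copies of $F$. A policy may interleave the copies, and it may also try unrelated items. Each copy has its own running total. Let $Y$ be the number of copies that are ever hit.

**Lemma 3.** *Suppose that $p(F)\le 3/4$, or that $p_{ord}(F)\le3/4$ and the policy is ordered. Then for every $j\ge0$,*

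$$\Pr[Y\ge r-j]\le 2^j(7/8)^r.$$

*Proof.* Let $V_\ell=1$ if copy $\ell$ has already been hit. Otherwise, let $V_\ell$ be the best probability of hitting it from its current state. In the ordered case, this maximum is over policies that follow the given order on those items of the copy that have not yet been passed. Initially $V_\ell\le3/4$.

By optimality, trying or skipping an item of copy $\ell$ does not increase $V_\ell$ in conditional expectation. It also leaves the other copies unchanged. Hence $\prod_\ell(1+V_\ell)$ is a supermartingale. Its final value is at least $2^Y$, so $\mathbf E[2^Y]\le(7/4)^r$. Markov's inequality completes the proof. $\square$

## 4. The construction

Fix a filling instance $F$ with $b$ items and target $T$, and an integer $N\ge4$. Let $B$ be the least power of two that exceeds both $T$ and the largest possible total size of all items of $F$. Define

$$h=\lceil\log_2N\rceil,\qquad r=78h,\qquad Z=B^r,\qquad U=N+3,$$

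$$D=rbZ+T\sum_{\ell=0}^{r-1}B^\ell,\qquad L=\lceil\log_2(D+1)\rceil.$$

The instance $I(F,N)$ has capacity

$$C=DU+(U-3).$$

It has $n=2rb+N$ items, all of value 1:

- **Keys.** Take $r$ independent copies of $F$, numbered $0,\dots,r-1$. An item of copy $\ell$ with random size $s$ becomes a key of size $U(Z+B^\ell s)$. There are also $rb$ *blank* keys of size $UZ$.
- **Fillers.** There are $N$ fillers. Each has size $1$ with probability $1/4$, size $U-2$ with probability $1/2$, and size $2^iU-2$ with probability $1/(4L)$ for each $i=1,\dots,L$. We call every filler size other than 1 *large*.

Every key has size at least $UZ$ and less than $2UZ$. Since $D+1\le(rb+1)Z$, we also have

$$L\le r\log_2B+\log_2(rb+1)+1.\tag{1}$$

The idea is as follows. The fillers are profitable when $R=U-3$, because then all large sizes miss. This state can be reached by using the keys to hit every copy of $F$. If the fillers are tried with more room, their large sizes fit and exhaust the capacity quickly. Each large size is 2 short of a multiple of $U$, so these sizes move the residue of $R$ modulo $U$ from $-3$ to a small nonnegative number. That small number is all the room that is left.

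**Lemma 4.** *If $p(F)=1$ and $k\ge N-1$, then $ADAPT_k\ge N/4$ in $I(F,N)$. The same bound holds for $ORD_k$ if $p_{ord}(F)=1$, and for $NONADAPT_k$ if in addition $F$ is deterministic.*

*Proof.* Hit the copies one after another, which uses at most $rb$ keys. Add blank keys until exactly $rb$ keys have been tried. Their total size is $DU$, so none of them misses, and $R=U-3=N$. Now try all $N$ fillers, as the patience allows. A filler is packed exactly when its size is 1. This policy is ordered, or non-adaptive, whenever the policy used for $F$ is. $\square$

For the rest of this section, fix a policy for $I(F,N)$ with unlimited patience. Its *opening* consists of the steps that begin with $R\ge U-2$. Keys can be packed only during the opening. Let $\tau$ be the number of fillers tried during the opening.

**Lemma 5.** $\mathbf E[\tau]\le4L(L+1)$.

*Proof.* Suppose that a filler is tried during the opening. Let $\hat s=2^iU-2$, where $i\ge0$, be the largest of its possible sizes that fits. Since $R\le C<2^LU-2$, we have $i<L$. The next size $2\hat s+2$ does not fit, so $R\le2\hat s+1$.

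Call the step *halving* if the filler has size $\hat s$. This has conditional probability at least $1/(4L)$. After a halving step, the new remaining capacity $R'$ satisfies $R'-1\le(R-1)/2$.

Initially $R-1<2^LU$, and before each step of the opening $R-1\ge U-3\ge U/2$. Hence there are at most $L+1$ halving steps. Their expected number is at least $\mathbf E[\tau]/(4L)$. $\square$

We now determine how much room the opening leaves. Assign *weight* $w$ to a key of size $Uw$, weight $2^i$ to a filler of size $2^iU-2$, and weight 0 to a filler of size 1. Let $W$ be the total weight packed during the opening. Let $x$ and $y$ be the numbers of large fillers and of size-1 fillers packed during the opening. At the end of the opening,

$$R=(D+1-W)\,U-3+2x-y.\tag{2}$$

Let $\mathcal E$ be the event that $W=D$ and $2x\le y$.

**Lemma 6.** *Suppose that $p(F)\le3/4$, or that $p_{ord}(F)\le 3/4$ and the policy is ordered. Then $\Pr[\mathcal E]\le9/N$.*

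*Proof.* Put $t_0=6h$, and note that $(7/8)^6<1/2$. We treat the cases $\tau>t_0$ and $\tau\le t_0$ separately.

*Long openings.* The fillers are identically distributed. We may therefore draw an infinite independent sequence $X_1,X_2,\dots$ of filler sizes in advance, and give size $X_j$ to the $j$-th filler tried. Let $\xi_j=2$ if $X_j=U-2$, let $\xi_j=-1$ if $X_j=1$, and let $\xi_j=0$ otherwise. The sizes $1$ and $U-2$ always fit during the opening, so

$$\xi_1+\dots+\xi_\tau\le2x-y.$$

We have $\mathbf E[2^{-\xi_j}]=\frac12\cdot\frac14+\frac14\cdot2+\frac14=\frac78$. By Markov's inequality, $\Pr[\xi_1+\dots+\xi_t\le0]\le(7/8)^t$ for each fixed $t$. Therefore

$$\Pr[\mathcal E,\ \tau>t_0]\le\sum_{t>t_0}(7/8)^t=7\,(7/8)^{t_0}\le7/N.$$

*Short openings.* Suppose that $W=D$ and $\tau\le t_0$. We show that almost all copies of $F$ were hit.

Let $\sigma_\ell$ be the total size, measured in $F$, of the packed keys of copy $\ell$. Then $0\le\sigma_\ell<B$. Let $P$ be the total weight of the fillers packed during the opening. It is a sum of at most $t_0$ powers of two, so its binary expansion has at most $t_0$ ones. Since $B$ is a power of two, at most $t_0$ of the base-$B$ digits $P_0,P_1,\dots$ of $P$ are nonzero.

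Reducing the equation $W=D$ modulo $Z$ gives

$$\sum_{\ell<r}\sigma_\ell B^\ell+P\equiv\sum_{\ell<r}TB^\ell\pmod{B^r}.$$

Perform this addition in base $B$, with carries $\kappa_\ell\in\{0,1\}$ and $\kappa_0=0$. For every $\ell<r$,

$$\sigma_\ell+P_\ell+\kappa_\ell=T+B\kappa_{\ell+1}.$$

If $P_\ell=0$, the left side is at most $B$, and $T\ge1$ forces $\kappa_{\ell+1}=0$. It follows that $\sigma_\ell=T$ whenever $P_\ell=P_{\ell-1}=0$, where $P_{-1}=0$. This holds for at least $r-2t_0$ copies.

The sums $\sigma_\ell$ count packed keys, whereas hits are defined by all keys tried. To compare the two, observe that $R<2UZ$ once a key has missed, so at most one more key is ever packed. Thus, in all copies but at most one, the packed keys form an initial segment of the keys tried. In such a copy, $\sigma_\ell=T$ implies a hit. So $Y\ge r-2t_0-1$, and Lemma 3 gives

$$\Pr[\mathcal E,\ \tau\le t_0]\le2^{12h+1}(7/8)^{78h}\le2^{12h+1-13h}\le2/N.\qquad\square$$

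**Lemma 7.** *Let $\Lambda=2rb+12L(L+1)+9$. If $p(F)\le3/4$, then $ADAPT_\infty\le\Lambda$ in $I(F,N)$. If $p_{ord}(F)\le3/4$, then $ORD_\infty\le\Lambda$.*

*Proof.* At most $2rb+\tau$ items are packed during the opening. Suppose that the run continues beyond it, so that $R\le U-3$ in (2). There are three cases.

- If $W\le D-1$, then $R\ge2U-3-N=U$, which is a contradiction.
- If $W=D$, then $2x\le y$, so $\mathcal E$ occurs. At most $N$ further items are packed.
- If $W\ge D+1$, then $R\le2x\le2\tau$. All sizes are at least 1, so at most $2\tau$ further items are packed.

The expected value of the policy is therefore at most $2rb+3\,\mathbf E[\tau]+N\Pr[\mathcal E]$. Now apply Lemmas 5 and 6. $\square$

## 5. The adaptivity gap

We apply the construction to the instance $F_0$ of Lemma 2.

**Theorem 1.** *For every integer $k\ge3$ there is an instance with $k+O(\log k)$ items of value 1 and capacity $k^{O(1)}$ in which*

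$$ADAPT_k\ge\frac{k+1}4\qquad\text{and}\qquad NONADAPT_\infty\le ORD_\infty=O(\log^2k).$$

*Consequently, the adaptivity gap for patience $k$ lies between $\Omega(k/\log^2k)$ and $4(k+1)$. For $n$ items and unlimited patience, it lies between $\Omega(n/\log^2n)$ and $n$.*

*Proof.* Take $I(F_0,N)$ with $N=k+1$. Here $b$ and $B$ are constants, so $r=O(\log k)$, and $L=O(\log k)$ by (1). The number of items is $N+2rb$, and $C<2^LU=k^{O(1)}$. The two displayed bounds follow from Lemmas 4 and 7.

To obtain exactly $n$ items for any large $n$, take $N=\lfloor n/2\rfloor$ and add items of size $C+1$. The upper bounds on the gap were proved in Section 2. $\square$

**Note.** With patience 0, adaptive skipping in an *arbitrary* order is within a factor 9.5 of the adaptive optimum [5]. In Theorem 1 even the *best* order loses a nearly linear factor. The instances do depend on exact arithmetic: a policy that was allowed to shrink the knapsack to capacity $N$ would have no need of the keys.

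## 6. Complexity results

To approximate an optimum $OPT$ within a factor $\alpha$ means to compute a number between $OPT/\alpha$ and $OPT$. Our PSPACE-hardness proofs start from the following result.

**Fact** ([5], Theorem 4 and its proof). *Given a filling instance $F$, with sizes in binary and distributions listed explicitly, it is PSPACE-hard to distinguish the case $p_{ord}(F)=1$ from the case $p(F)\le3/4$.*

The theorem is stated in [5] with $p(F)=1$ as the first case, and the policy exhibited in its proof follows a fixed order. We need this refinement only for the claim about $ORD_\infty$ below. We call the two cases YES and NO.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, and consider instances with $n$ items of value 1. It is PSPACE-hard to approximate $ADAPT_\infty$ or $ORD_\infty$ within $n^{1-\epsilon}$, and NP-hard to approximate $NONADAPT_\infty$ within $n^{1-\epsilon}$. When the patience $k$ is part of the input, the same statements hold for the optima with patience $k$ and the factor $k^{1-\epsilon}$.*

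*Proof.* Let $F$ have encoding length $m$, which we may assume to be large. Put $N=m^{\lceil3/\epsilon\rceil}$. Then $b\le m$ and $\log B=O(m)$, so $L=O(m\log N)$ by (1). The instance $I(F,N)$ can be written down in polynomial time, and it has $n\le2N$ items.

Let $k=N$ or $k=\infty$. In the YES case, Lemma 4 gives $ADAPT_k\ge ORD_k\ge N/4$. In the NO case, Lemma 7 gives $ORD_k\le ADAPT_k=O(m^2\log^2N)$. Since $N^\epsilon\ge m^3$, the ratio between these bounds is

$$\Omega\!\left(N^{1-\epsilon}\cdot\frac{m}{\log^2N}\right),$$

which exceeds $n^{1-\epsilon}\ge N^{1-\epsilon}$ for large $m$.

For non-adaptive policies, let $F$ be an instance of Subset Sum, regarded as a deterministic filling instance. If it has a solution, then $NONADAPT_k\ge N/4$ by Lemma 4. Otherwise $p(F)=0$, and Lemma 7 applies as before. $\square$

By Section 2, the exponent $1-\epsilon$ is optimal in each of these statements.

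Theorem 2 requires the patience to grow with the input. For constant patience we use a simpler reduction, in which an exact fill makes room for one extra item. For $k\ge1$, define

$$\rho_k=\sup_{0<q<1}\ \frac{2-\bigl(2+(k+1)q\bigr)(1-q)^{k+1}}{1+q-q(1-q)^{k+1}}.$$

**Theorem 3.** *For every fixed $k\ge1$, it is PSPACE-hard to approximate $ADAPT_k$ within any constant less than $\rho_k$, even when all values are 0 or 1. Moreover, $\rho_k\ge232/221>1.049$ for all $k\ge1$, and $\rho_k\ge2-O((\log k)/k)$ as $k\to\infty$.*

*Proof.* Given $F$, define $B$ as in Section 4. Let $r$ be a large constant and $Z=B^r$. Take $r$ independent copies of $F$. This time an item of size $s$ in copy $\ell$ becomes a key of size $B^\ell s$ and value 0. The keys have total size less than $Z$. The capacity is

$$C=2Z+T\sum_{\ell<r}B^\ell<3Z.$$

Fix a rational $q\in(0,1)$ and put $u=(1-q)^{k+1}$. Add $k+2$ *prizes* of value 1. Each prize is *small*, of size $Z$, with probability $q$, and has size $2Z+1$ otherwise. At most two prizes can be packed, and two can be packed only if both are small.

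Until the first prize is tried, every key fits. During this period, $R=2Z$ holds exactly when the running total of every copy equals $T$.

In the YES case, hit all copies and then try the prizes. Only small prizes fit. At least one is packed if one of the first $k+1$ is small, which has probability $1-u$. Two are packed if at least two of the $k+2$ are small, which has probability $1-(1-q)u-(k+2)qu$. Hence

$$ADAPT_k\ge2-\bigl(2+(k+1)q\bigr)u.$$

In the NO case, consider the remaining capacity $R$ when the first prize is tried.

- If $R<2Z$, two prizes cannot be packed.
- The case $R=2Z$ has probability at most $(7/8)^r$, by Lemma 3.
- If $R>2Z$, this prize is packed whatever its size. A second prize can be packed only if this one is small and one of the other $k+1$ is small. This has conditional probability $q(1-u)$.

Thus $ADAPT_k\le1+q(1-u)+(7/8)^r$. For suitable constants $q$ and $r$, the ratio between the two cases is arbitrarily close to $\rho_k$.

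It remains to estimate $\rho_k$. Take $q=4/5$. For $k=1$, the numerator in its definition is $232/125$ and the denominator is $221/125$. For $k\ge2$, the numerator exceeds $1.96$ and the denominator is less than $1.8$, which gives a larger ratio. Finally, $q=2\ln(k+1)/(k+1)$ gives $u\le(k+1)^{-2}$, and so $\rho_k\ge2-O((\log k)/k)$. $\square$

Our last result concerns the setting of Theorem 6 of [5]. There each item has a random nonnegative value that may be correlated with its own size, and exact optimization is shown to be PSPACE-hard for patience 0. With patience $k$, the whole factor $k+1$ of Lemma 1 appears as hardness of approximation.

**Theorem 4.** *Fix $k\ge1$ and $\epsilon\in(0,1)$, and allow the value of each item to be correlated with its size. Then it is PSPACE-hard to approximate $ADAPT_k$ within $k+1-\epsilon$, and there are instances with $ADAPT_k\ge(k+1-\epsilon)\,ORD_\infty>0$.*

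*Proof.* Use the keys and the capacity from the proof of Theorem 3, with $k+1$ prizes of a different kind. With probability $q$, a prize has size $2Z$ and value $1/q$. Otherwise it has size $2Z+1$ and value 0. Trying a prize earns expected value 1 if $R\ge2Z$, and nothing otherwise. So the value of a policy is the expected number of prizes that it tries while $R\ge2Z$.

If $p(F)=1$, a policy can reach $R=2Z$ without a miss and then try all the prizes. It earns $(1-(1-q)^{k+1})/q$, which tends to $k+1$ as $q\to0$.

Now let $p(F)\le3/4$. If the first prize is tried with $R>2Z$, it is packed, and $R<2Z$ from then on. Hence more than one prize can be tried with $R\ge2Z$ only if the first is tried with $R=2Z$. By Lemma 3, every policy earns at most $1+k(7/8)^r$, whatever its patience.

Taking $q$ small and $r$ large proves the hardness claim. For the second claim, take $F=F_0$ and use the ordered case of Lemma 3. $\square$

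## References

[1] Z. Barak and I. Talgam-Cohen. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042, 2026.

[2] A. Bhalgat. A $(2+\epsilon)$-approximation algorithm for the stochastic knapsack problem. Manuscript, 2011.

[3] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

[4] N. Chen, N. Immorlica, A. Karlin, M. Mahdian, and A. Rudra. Approximating matches made in heaven. In *ICALP*, 2009.

[5] B. Dean, M. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. In *FOCS*, pages 208–217, 2004.

[6] B. Dean, M. Goemans, and J. Vondrák. Adaptivity and approximation for stochastic packing problems. In *SODA*, 2005.

[7] B. Dean, M. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 33(4):945–964, 2008.

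[8] Y. Disser, M. Klimm, N. Megow, and S. Stiller. Packing a knapsack of unknown capacity. arXiv:1307.2806, 2013.

[9] A. Gupta, R. Krishnaswamy, M. Molinaro, and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *FOCS*, pages 827–836, 2011.

[10] J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *SODA*, 2022.

[11] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, pages 971–980, 2013.

[12] W. Ma. Improvements and generalizations of stochastic knapsack and multi-armed bandit approximation algorithms. In *SODA*, 2014.
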